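# Sharp Horizon Bounds for Platoon Model Predictive Control with Terminal Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A terminal constraint in model predictive control (MPC) is feasible only if the prediction horizon is long enough. For a platoon of $n$ automated vehicles, Zhang and Du bound this horizon by a sum of $n$ single-vehicle horizons. This study shows that a tolerance $\epsilon>0$ on each terminal relative speed can remove the dependence on $n$. We use their nominal model and headway condition, with a constant-speed leader away from the speed limits and a small spacing tolerance. When the bound on initial gap errors exceeds the spacing tolerance but is below an explicit threshold, the shortest worst-case horizon has order $1+\min\{n,1/\epsilon\}$. Above the threshold it has order $n$. Under one more condition on the speed limit, we find the exact leading constant as $\epsilon\to0$ for the shortest horizon that serves all platoon sizes.

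## 1. Introduction

MPC repeatedly solves a finite-horizon control problem, and terminal constraints are a standard way to keep these problems feasible [2]. Platoon-centered MPC [3] plans all vehicles together, so it matters whether the horizon must grow with the platoon. Zhang and Du [1] require the terminal spacing and speed errors to lie in small domains. Their analysis brings the vehicles to the exact steady state one after another and adds up the times. They observe that the sum is conservative, and they leave the cost of simultaneous maneuvers unquantified.

Related work leaves this question open. Jovanović et al. [5] showed that uniformly fast convergence of long platoons requires large speeds and inputs. Zheng et al. [4] prove stability of distributed MPC without relating the horizon to the platoon size, but they assume feasibility in the first steps. Tallapragada and Cortés [6] bound approach times for a particular safe controller. Shi et al. [7] find exact deadlines for admitting one vehicle to a chain at rest with a fixed minimum separation. To our knowledge, the dependence of the shortest horizon on the terminal tolerance has not been determined.

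This study determines it for the nominal, fully automated platoon behind a constant-speed leader, under Assumptions (A1)–(A3) below. Let $d$ bound the initial gap errors, $e$ be the spacing tolerance, $h$ the time headway and $\tau$ the time step.

- If $d-e<h\min\{v_0-v_{min},v_{max}-v_0\}$, the shortest worst-case horizon has order $1+\min\{n,1/\epsilon\}$. If the opposite strict inequality holds, it has order $n$.
- In the first case, suppose also that $d+\delta\le h(v_{max}-v_0)$, where $\delta$ is the spacing margin. Then the shortest horizon serving every $n$ is $(1+o(1))(d-e)^2\Gamma/(\tau\epsilon)$ as $\epsilon\to0$, with $\Gamma$ explicit.

The saving arises because small relative speeds can add up to a large speed variation along the platoon. The terminal state can therefore retain long waves, and only short waves must be removed within the horizon.

The proofs are self-contained but borrow several ideas. These are Newell's car-following rule [8], the minimum formula for kinematic waves [9], moving-average smoothing and the shifting argument of [2]. Lemma 4 is a quantitative insertion result in the spirit of Ilmanen's lemma [10].

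Section 2 gives the model, Section 3 proves the bounds, and Section 4 concludes.

## 2. MPC Model

We take the setting of [1, Section 3.2]. There are $n$ connected automated vehicles (CAVs) behind a constant-speed leader, without drag or powertrain lag. As in the proof of Lemma 1 of [1], the coefficient of relative speed in the safe distance is $\delta_2=1/2$.

Put $h=\delta_1\tau$ and $V=v_{max}-v_{min}$. Subtract $v_{min}$ from every speed, including $v_0$. Replace $x_i(k)$ by $x_i(k)-v_{min}k\tau+\sum_{j=1}^i(L_j+hv_{min})$, where $L_j$ is the constant part of the safe distance. The leader then has $x_0(k)=v_0k\tau$, and the constraints for $i=1,\dots,n$ are

$$x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k), \tag{1}$$

$$a_{min,i}\le u_i\le a_{max,i},\qquad 0\le v_i\le V, \tag{2}$$

$$g_i:=x_{i-1}-x_i-hv_i-\tfrac{\tau}{2}(v_i-v_{i-1})\ge0. \tag{3}$$

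The tracking errors are $\Delta x_i=g_i-\delta$ and $\Delta v_i=v_{i-1}-v_i$. The terminal constraint at horizon $P$ is

$$\max_i|\Delta x_i(P)|\le e,\qquad (\Delta v_1(P),\dots,\Delta v_n(P))\in\zeta'. \tag{4}$$

Except in Theorem 2, $\zeta'=[-\epsilon,\epsilon]^n$. The cost function does not affect feasibility.

Write $b=hv_0$ and $c=hV$, so that the steady gap is $b+\delta$. The initial states are those of the following scenario.

$\mathbb E_n(d)$: the speed limits and (3) hold, and $|x_{i-1}(0)-x_i(0)-(b+\delta)|\le d$ for all $i$.

We assume throughout:

- **(A1)** $\delta_1\ge1$, $a_{min,i}\le-V/(h+\tau)$ and $a_{max,i}\ge a_+>0$ for all $i$.
- **(A2)** $0\le2e<\delta$ and $0<v_0\le V-\delta/h$.
- **(A3)** $e<d<b+\delta$.

The first two conditions in (A1) are the headway condition of [1, Lemma 1] without drag. The vehicles may be heterogeneous. We abbreviate

$$\alpha=b+\delta-d,\quad \beta=b+\delta+d,\quad \gamma=\min\{\beta,c\},\quad \sigma=\min\{\alpha,b\},$$

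$$r=d-e,\quad r^*=\min\{b,c-b\},\quad \theta=\frac1{1+\delta_1},\quad a_*=\min\Big\{a_+,\frac V{h+\tau}\Big\}.$$

Let $P_n^*$ be the least $P\ge1$ for which (1)–(4) is feasible from every state in $\mathbb E_n(d)$. Let $P^*(\epsilon)=\sup_nP_n^*$. Constants below do not depend on $n$, $\zeta'$ or the initial state.

Finally, put $p_i=x_i+\frac\tau2(v_i-v_0)$. The position update and the safety margin become

$$p_i(k)-p_i(k-1)=\tau v_i(k),\qquad g_i=p_{i-1}-p_i-hv_i. \tag{5}$$

In particular,

$$g_i(k+1)-g_i(k)=\tau\Delta v_i(k+1)-h\big(v_i(k+1)-v_i(k)\big). \tag{6}$$

## 3. MPC Feasibility with Terminal Tolerances

This section first shows that feasibility persists. It then bounds the reachable terminal states from both sides and uses these bounds to find the shortest horizon.

### 3.1. MPC sequential feasibility

**Lemma 1.** Let $\epsilon\le ha_*$. If (1)–(4) is feasible with horizon $P$, it is feasible with every longer horizon. The MPC with horizon $P$ also remains feasible at all later steps.

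**Proof:** Take an admissible state satisfying (4). Choose the next speeds in the order $i=1,\dots,n$ by
$$v_i^+=\theta v_{i-1}^++(1-\theta)v_i,\qquad v_0^+=v_0.$$
These speeds lie in $[0,V]$, and (6) shows that every $g_i$ is unchanged. With $\Delta v_0^+=0$, we have $\Delta v_i^+=\theta\Delta v_{i-1}^++(1-\theta)\Delta v_i$, so $|\Delta v_i^+|\le\epsilon$. The inputs $u_i=\Delta v_i^+/h$ satisfy (2). Thus every feasible plan extends by one step. Dropping the first step of the extended plan proves the second claim. ∎

### 3.2. Reachable terminal states

Fix a state in $\mathbb E_n(d)$. For $q>0$, define $X_q$ on $(-\infty,n]$ by interpolating $X_q(i)=x_i(0)$ linearly and setting $X_q(\xi)=-q\xi$ for $\xi\le0$. On $[0,n]$, the quantity $-X_q'$ lies in $[\alpha,\beta]$.

**Lemma 2.** Every trajectory satisfying (1)–(3) obeys

$$x_i(0)-\tau V\le p_i(P)\le X_b(i-P\tau/h)+\tau V+\beta\sqrt{2P}. \tag{7}$$

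**Proof:** The lower bound holds because $p_i$ is nondecreasing. For the upper bound, (3) and (5) give
$$p_j(k)\le\theta p_{j-1}(k)+(1-\theta)p_j(k-1),\qquad j,k\ge1.$$
Start a random walk at $(j,k)=(i,P)$. At each step, decrease $j$ by one with probability $\theta$, and otherwise decrease $k$ by one. Stop when $j=0$ or $k=0$. Then $p_i(P)$ is at most the expected final value of $p_j(k)$.

The process $S=j-k/\delta_1$ is a martingale with increments of size at most one. The expected number of steps is at most $P/(1-\theta)\le2P$. Hence the expected absolute change of $S$ is at most $\sqrt{2P}$. At every stopping point, $p_j(k)\le X_b(S)+\tau V$. Since $X_b$ is $\beta$-Lipschitz, (7) follows. ∎

For a converse, fix $b'\in(b,b+\delta)$ and write $X=X_{b'}$. Define

$$\Phi(\xi,m)=\min_{0\le s\le m}\{X(\xi-s)+c(m-s)\}.$$

By (A2), $\alpha$ and $b'$ are smaller than $\gamma\le c$. In particular, $\Phi(0,m)=b'm$. Since $-X'\ge\sigma$, for $\Delta\ge0$ we have

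$$\begin{gathered}\sigma\Delta\le\Phi(\xi,m+\Delta)-\Phi(\xi,m)\le c\Delta,\\ \Phi(\xi,m+\Delta)\le\Phi(\xi-\Delta,m),\qquad \Phi(\xi,m)\le\Phi(\xi-\Delta,m)-\sigma\Delta.\end{gathered} \tag{8}$$

For $0\le t\le\xi\le n$, we also have

$$X(t)-\Phi(\xi,m)\le\max\{0,\ \beta(\xi-t)-\gamma m\}, \tag{9}$$

$$\Phi(\xi,m)\ge\min\{\gamma m-\beta\xi,\ b'(m-\xi)\}, \tag{10}$$

$$\Phi(t,m)-X(\xi)\ge\alpha(\xi-t)+\alpha\min\{t,m\}+b'(m-t)_+. \tag{11}$$

For (9), split the minimum according to whether $\xi-s\le t$. For (10), split it according to whether $\xi-s\le0$. This also shows that the second entry in (10) can be omitted when $\xi>m$. For (11), use $\Phi(t,m)-X(t)\ge\int_{t-m}^t\min\{-X',c\}$.

An **$m$-target** consists of numbers $Y_i$ and speeds $\hat v_i\in[0,V]$, with $Y_0=b'm$ and $\hat v_0=v_0$, such that

$$X(i)\le Y_i\le\Phi(i,m),\qquad |Y_{i-1}-Y_i-h\hat v_i-\delta|\le e,\qquad 1\le i\le n. \tag{12}$$

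**Lemma 3.** For fixed $b'$, there are positive constants $m_0,\epsilon_0,C$ with the following property. For each $m\ge m_0$, one integer $P\le b'm/(v_0\tau)+C$ serves all $n$ and all states in $\mathbb E_n(d)$: given an $m$-target with $|\hat v_{i-1}-\hat v_i|\le\epsilon_0$ for all $i$, some trajectory satisfying (1)–(3) has $v_i(P)=\hat v_i$ and $|\Delta x_i(P)|\le e$ for all $i$.

**Proof:** We slow the CAVs to the minimum speed, construct a motion without acceleration limits, and then smooth it.

**Step 1: Braking.** Let $v_i(k)=(v_i(0)-k\theta V)_+$ for $i\ge1$, which (A1) permits. These speeds vanish by step $K=\lceil\delta_1\rceil+1$.

The right side of (6) is nonnegative. This is clear if $v_i(k+1)=0$. Otherwise it is at least $h\theta V-\tau(1-\theta)V=0$. Thus braking is safe.

Convexity gives $v_i(k)\le(1-k/K)v_i(0)$. Put $h_0=h-\tau\lceil\delta_1\rceil/2>0$. Summing (6) and using $\alpha\le g_i(0)+(h+\tau)v_i(0)$ gives
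$$g_i(K)\ge g_i(0)+h_0v_i(0)\ge\eta_0:=\frac{h_0\alpha}{h+\tau}.$$
Set $t_0=K\tau$, $Q_i=p_i(K)$ and $C_0=(K+1)\tau V$. Then $Q_{i-1}-Q_i\ge\eta_0$ and $|Q_i-X(i)|\le C_0$.

**Step 2: Constants.** Fix $h'\in(h,b'/v_0)$ and put $\omega=\sigma/(2b)$. Choose
$$0<\eta<\min\{\eta_0,\ (1-h/h')\sigma,\ \sigma/2,\ \delta-e,\ \omega(b'-b)\}.$$
Choose a positive multiple $W$ of $\tau$, and then $\epsilon_0>0$, so that
$$\frac V{2W}\le\min\Big\{a_*,\frac\eta{h(h+\tau)}\Big\},\qquad \eta+2W\epsilon_0\le\min\{\delta-e,\ b'-b\}.$$
Let $T=P\tau$ be the least multiple of $\tau$ with $C_1:=v_0T-b'm\ge C_0+2WV$. Then $C_1$ is bounded independently of $m$, which gives the bound on $P$. Put $t_1=t_0+3W$.

**Step 3: Motion without acceleration limits.** Call Lipschitz functions $Z_0,\dots,Z_n$ on $[t_0,\infty)$ a *Newell family* if
$$0\le\dot Z_i\le V,\qquad Z_i(t+h)\le Z_{i-1}(t)-\eta.$$
Such families are closed under pointwise minimum and maximum. The constants $Q_i$ form one. So does each of
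$$\begin{aligned}F_i(t)&=\Phi\big(i,(t-t_1)_+/h'\big)-C_0,\\ G_i(t)&=Y_i+C_1+\hat v_i\max\{-2W,\min\{t-T,2W\}\},\\ H_i(t)&=v_0(t-ih)_+-i\eta.\end{aligned}$$
For $F$, (8) gives the speed bound and a margin of at least $(1-h/h')\sigma$. For $G$, (12) gives a margin of at least $\delta-e-2W\epsilon_0$. For $H$, the margin equals $\eta$.

Define
$$Z_i=\max\{Q_i,\min\{F_i,G_i,H_i\}\}.$$
Since $Z_0(t)\le v_0t$, replacing $Z_0$ by the true leader $v_0t$ leaves a Newell family. For $i\ge1$ and $t\le t_1$, we have $F_i\le Q_i$, so $Z_i=Q_i$.

We claim that $Z_i=G_i$ on $|t-T|\le2W$ once $m$ exceeds a constant. First, $G_i\ge X(i)+C_1-2WV\ge Q_i$. Second, (8) and (12) give, for large $m$,
$$F_i(t)-G_i(t)\ge\sigma\Big(\frac{T-2W-t_1}{h'}-m\Big)-C_0-C_1-2WV.$$
The right side tends to infinity with $m$, because $b'>v_0h'$.

It remains to compare $G$ with $H$. We use $Y_i\le X(i-m)$. If $i\le m$, then $|\hat v_i-v_0|\le i\epsilon_0$ gives
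$$G_i(t)\le v_0t-i(b'-2W\epsilon_0)\le v_0t-i(b+\eta)\le H_i(t).$$
If $i>m$, then $G_i(t)\le-\alpha(i-m)+C_1+2WV$. Since $z_+\ge\omega z$, we also have $H_i(t)\ge\omega b'm-(\omega b+\eta)i$. As $\omega b+\eta\le\alpha$,
$$H_i(t)-G_i(t)\ge\big(\omega(b'-b)-\eta\big)m-C_1-2WV.$$
This is positive for large $m$, which proves the claim.

**Step 4: Smoothing.** For $t\ge t_0+W$, put $\bar Z_i(t)=\frac1{2W}\int_{t-W}^{t+W}Z_i$. Averaging preserves the leader and the Newell inequalities, and $\bar Z_i'$ is $V/(2W)$-Lipschitz.

Keep the CAVs at $Q_i$ until time $t_0+2W$, which is safe. Afterwards set $p_i(k)=\bar Z_i(k\tau)$ and define the speeds by (5). The two parts join because $\bar Z_i=Q_i$ on $[t_0+W,t_0+2W]$. The speeds lie in $[0,V]$, and $|u_i|\le V/(2W)\le a_*$. At $t=k\tau$,
$$g_i(k)\ge\eta+\bar Z_i(t+h)-\bar Z_i(t)-hv_i(k)\ge\eta-\frac{h(h+\tau)V}{2W}\ge0.$$
Finally, $Z_i=G_i$ is affine on $[T-2W,T+2W]$. Hence $p_i(P)=Y_i+C_1$ and $v_i(P)=\hat v_i$ for $0\le i\le n$. Equations (5) and (12) give $|\Delta x_i(P)|\le e$. ∎

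### 3.3. Shortest prediction horizon

For $B>b$, define

$$\Gamma(B)=\min_{y_1,y_2\in[-1,1]}\max\left\{\frac{(1-y_1)^2+(1-y_2)^2}{2B},\ \frac{(1+y_1)^2+(1+y_2)^2}{2\alpha},\ \frac{1+(1-y_1)^2}{2(B-b)},\ \frac{1+(1+y_2)^2}{2b}\right\}. \tag{13}$$

The first two terms correspond to sparse and dense stretches inside the platoon. The last two correspond to such stretches directly behind the leader. Lemma 4 constructs targets from these four terms, and Lemma 5 constructs initial states that force them.

Until the end of the proof of Theorem 1, assume $r<r^*$ and choose the unit of length so that $r=1$. Then
$$\alpha=b+\delta-e-1,\qquad \beta=b+\delta+e+1,\qquad b>1,\qquad \gamma-b>1.$$

**Lemma 4.** Let $b'>b$ satisfy $\delta':=b+\delta-b'>2e$ and $D:=\gamma-b'\ge1$. Suppose that $\mu>0$ and $y_1,y_2\in[-1,1]$ satisfy

$$\begin{aligned}&\text{(a) }(1-y_1)^2+(1-y_2)^2\le2\gamma\mu, &&\text{(b) }(1+y_1)^2+(1+y_2)^2\le2\alpha\mu,\\ &\text{(c) }1+(1-y_1)^2\le2D\mu, &&\text{(d) }1+(1+y_2)^2\le2b'\mu.\end{aligned}$$

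For every $\epsilon>0$ and $m=\mu/(h\epsilon)$, every state in $\mathbb E_n(d)$ has an $m$-target with $|\hat v_{i-1}-\hat v_i|\le\epsilon$ for all $i$.

**Proof:** We rule out each possible separating hyperplane with an explicit speed profile.

**Step 1: Normalization.** We may assume
$$y_2\le\min\{0,y_1\},\qquad y_1\ge-\mu.$$
Indeed, if $y_1<y_2$, exchanging them preserves (a)–(d). If then $y_2>0$, replace it by zero, after which (a) follows from (c).

If $y_1<-\mu$, then $\mu<1$. From (c) and $D\le1+\delta'+e$ we obtain
$$3\mu^2<2+\mu^2\le2(\delta'+e)\mu\le6(\delta'-e)\mu.$$
Replacing $y_1$ by $-\mu$ improves (a) and (c). It also preserves (b), because (d) gives
$$(1-\mu)^2+(1+y_2)^2\le2\mu(b'-1+\mu/2)\le2\alpha\mu.$$

Put $\lambda(\xi)=y_1\min\{\xi/\mu,1\}$. Then $y_2\le\lambda\le1$, and $\lambda(\xi)+\xi$ is nondecreasing.

**Step 2: Speed profiles.** Take any finite partition of an interval $[0,N]$, with each piece labeled positive or negative. Starting from $w(0)=0$, define $w$ on successive pieces $[a,a']$ by
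$$w(\xi)=\begin{cases}\min\{1,\ w(a)+\xi-a,\ \lambda(a')+a'-\xi\}&\text{on a positive piece},\\ \max\{-1,\ w(a)-(\xi-a),\ y_2-(a'-\xi)\}&\text{on a negative piece}.\end{cases}$$
By induction, $y_2\le w(a)\le\lambda(a)$ at every partition point, and the formulas agree there. Thus $w$ is 1-Lipschitz and $|w|\le1$. We prove three estimates:

$$\int_a^{a'}(1-w)\le\gamma\mu\quad\text{on a positive piece}, \tag{14}$$

$$\int_t^{a'}(1+w)\le\alpha\min\{t,\mu\}+b'(\mu-t)_+\quad\text{for $t$ in a negative piece}, \tag{15}$$

$$\int_0^\xi(1-w)\le D\min\{\xi,\mu\}\quad\text{for $\xi$ in a positive first piece}. \tag{16}$$

On a positive piece, $1-w$ lies below the sum of two triangles of unit slope, with heights $1-w(a)$ and $1-\lambda(a')$. If $a'\ge\mu$, then (a) gives (14). If $a'<\mu$, the integral is at most $2\mu\le\gamma\mu$.

On the part $[t,a']$ of a negative piece, $1+w$ lies below two such triangles, with heights $1+\lambda(t)$ and $1+y_2$. Their total area is convex in $t$ on $[0,\mu]$ and constant afterwards. It is at most $b'\mu$ at $t=0$ by (d), and at most $\alpha\mu$ at $t=\mu$ by (b). This gives (15).

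On a positive first piece, $1-w$ is convex. Its running mean $A(\xi)=\int_0^1(1-w(s\xi))\,ds$ is therefore convex, with $A(0)=1\le D$. If $a'\ge\mu$, then (c) bounds the integral over the whole piece by $D\mu$. In particular $A(\mu)\le D$, and (16) follows.

If $a'=\vartheta\mu$ with $\vartheta<1$, let $w_\mu$ be the profile of the positive first piece $[0,\mu]$. Then $w(\vartheta\xi)\ge\vartheta w_\mu(\xi)$, so $A(a')\le1-\vartheta+\vartheta D\le D$. Convexity again gives (16).

**Step 3: Separation.** Put $\kappa=h\epsilon$, $\xi_i=i\kappa$, $\Lambda_i=\kappa X(i)$ and $U_i=\kappa\Phi(i,m)$. Consider all vectors
$$R_i=b'\mu-\int_0^{\xi_i}(b+\delta+w+\rho),\qquad 1\le i\le n.$$
Here $w$ is 1-Lipschitz with $w(0)=0$ and $|w|\le1$. The function $\rho$ is constant on each cell $(\xi_{i-1},\xi_i)$, with $|\rho|\le e$. These vectors form a compact convex set $\mathcal K$. Set $R_0=U_0=b'\mu$.

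We claim that $\mathcal K$ meets the box $\prod_{i=1}^n[\Lambda_i,U_i]$, which is nonempty by (11). Otherwise there is $\nu\in\mathbb R^n$ such that
$$\sum_{i=1}^n\nu_i(R_i-O_i)>0\quad\text{for all }R\in\mathcal K,$$
where $O_i=U_i$ if $\nu_i>0$ and $O_i=\Lambda_i$ otherwise. Put $O_0=U_0$ and $\psi_i=\sum_{j\ge i}\nu_j$. Summation by parts gives

$$\sum_{i=1}^n\psi_i\big[(O_{i-1}-O_i)-(R_{i-1}-R_i)\big]>0. \tag{17}$$

Label cell $i$ positive if $\psi_i>0$ and negative otherwise. Merge adjacent cells with equal labels and take $w$ from Step 2. Let $\rho=e$ on positive pieces and $\rho=-e$ on negative pieces. The integrand defining $R$ is then $\beta-(1-w)$ or $\alpha+(1+w)$, respectively. It is positive in both cases.

Decompose $\psi$ into level sets. It is a nonnegative combination of vectors $\mathbf 1_I$ and $-\mathbf 1_I$. In the first case $I$ is a maximal run of consecutive indices in $\{\psi>s\}$, and in the second a maximal run in $\{\psi<-s\}$, for some $s>0$. Write $I=\{j+1,\dots,l\}$. There are three situations.

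- *A run of the first kind with $j\ge1$.* Here $\nu_j<0<\nu_l$, so $O_j=\Lambda_j$ and $O_l=U_l$. By (14) and (9),
$$R_j-R_l\ge\max\{0,\beta(\xi_l-\xi_j)-\gamma\mu\}\ge O_j-O_l.$$
- *A run of the first kind with $j=0$.* Here $O_l=U_l$. By (16), (10) and $\gamma\le\beta$,
$$R_0-R_l\ge\beta\xi_l-D\min\{\xi_l,\mu\}\ge O_0-O_l.$$
- *A run of the second kind.* Here $O_j=U_j$ and $O_l=\Lambda_l$. By (15) and (11),
$$R_j-R_l\le\alpha(\xi_l-\xi_j)+\alpha\min\{\xi_j,\mu\}+b'(\mu-\xi_j)_+\le O_j-O_l.$$

Every run contributes a nonpositive amount to (17). This contradiction proves the claim.

Take $R$ in the intersection, with its functions $w$ and $\rho$. Let $w_i$ be the mean of $w$ on cell $i$, with $w_0=0$. Set $Y_i=R_i/\kappa$ and $\hat v_i=v_0+w_i/h$. Then (12) holds and $|\hat v_{i-1}-\hat v_i|\le\epsilon$. The speeds lie in $[0,V]$ because $r^*>1$. ∎

**Lemma 5.** $\displaystyle\liminf_{\epsilon\to0}\epsilon\tau P^*(\epsilon)\ge\Gamma(\beta)$.

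**Proof:** Suppose that $\epsilon\tau P^*(\epsilon)\to\mu<\infty$ along a sequence $\epsilon\to0$.

**Step 1: Wave patterns.** A *pattern* is a finite partition of some $[0,N]$ into pieces with alternating signs, in which every positive piece has length at least $\mu$. A *fit* of the pattern is a 1-Lipschitz function $w$ with $w(0)=0$ such that

$$\int(1-w)\le\beta\mu\ \text{ on each positive piece},\qquad \int(1+w)\le\alpha\mu\ \text{ on each negative piece}. \tag{18}$$

For the first piece, these bounds are replaced by $(\beta-b)\mu$ and $b\mu$, respectively.

We show that every pattern has a fit. Define $\Lambda$ by $\Lambda(0)=0$ and the following slopes. The slope is $-\beta$ on $[a,a'-\mu]$ for each positive piece $[a,a']$, it is $-\alpha$ elsewhere on $[0,\infty)$, and it is $-b$ on $(-\infty,0]$.

With $\kappa=h\epsilon$ and $n=\lceil N/\kappa\rceil$, the state $x_i(0)=\Lambda(i\kappa)/\kappa$, $v_i(0)=0$ for $i\ge1$, belongs to $\mathbb E_n(d)$. By Lemma 1, for small $\epsilon$ it has a feasible plan with $P=P^*(\epsilon)$.

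Interpolate the values $h(v_i(P)-v_0)$ and $\kappa p_i(P)$ linearly at the points $i\kappa$. The first interpolant is 1-Lipschitz and vanishes at zero. By (4) and (5), the second has uniformly bounded slope. Along a subsequence they converge uniformly on $[0,N]$ to functions $w$ and $Y$. Since $\kappa\sqrt P\to0$, Lemma 2 and (4) give
$$Y(0)=b\mu,\qquad \Lambda(\xi)\le Y(\xi)\le\Lambda(\xi-\mu),\qquad \alpha+(1+w)\le-Y'\le\beta-(1-w).$$

On a positive piece,
$$Y(a)-Y(a')\ge\Lambda(a)-\Lambda(a'-\mu)=\beta(a'-a-\mu).$$
On a negative piece other than the first,
$$Y(a)-Y(a')\le\Lambda(a-\mu)-\Lambda(a')=\alpha(a'-a+\mu).$$
These inequalities give (18). Using $Y(0)=b\mu$ gives the bounds for the first piece. Thus $w$ is a fit.

**Step 2: Extremal patterns.** The fits of a pattern form a nonempty compact set, and a fit restricts to a fit of every initial subpattern. Define
$$\bar y_1=\sup_{\text{patterns ending }+}\ \min_{\text{fits}}w(N),\qquad \bar y_2=\inf_{\text{patterns ending }-}\ \max_{\text{fits}}w(N).$$
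Let $y_1,y_2$ be their projections onto $[-1,1]$. We show that all four terms of (13), with $B=\beta$, are at most $\mu$ at this point.

We use one elementary fact. Let $f$ be 1-Lipschitz on an interval of length $q+q'$, with $f\ge q$ at the left end and $f\ge q'$ at the right end. Then $\int f\ge(q^2+q'^2)/2$. An endpoint condition is unnecessary when its number $q$ or $q'$ is zero.

*Negative pieces.* Choose $q_j\in(0,1+y_j)$, or $q_j=0$ if $y_j=-1$. If $q_1>0$, take a pattern ending in a positive piece, all of whose fits end with $1+w\ge q_1$. If $q_1=0$, take any pattern ending in a positive piece.

Append a negative piece of length $q_1+q_2$; if this length is zero, the next inequality is trivial. When $q_2>0$, the definition of $\bar y_2$ supplies a fit of the longer pattern that ends with $1+w\ge q_2$. The elementary fact and (18) give
$$q_1^2+q_2^2\le2\alpha\mu.$$
A single negative piece of length $1+q_2$ likewise gives $1+q_2^2\le2b\mu$.

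*Positive pieces.* Now choose $q_j\in(0,1-y_j)$, or $q_j=0$ if $y_j=1$. Take a pattern ending in a negative piece. If $q_2>0$, choose it so that all its fits end with $1-w\ge q_2$.

If $q_1+q_2\ge\mu$, append a positive piece of that length. When $q_1>0$, the definition of $\bar y_1$ supplies a fit ending with $1-w\ge q_1$. Hence
$$q_1^2+q_2^2\le2\beta\mu.$$
If $q_1+q_2<\mu$, this inequality holds anyway, since $q_1^2+q_2^2\le2(q_1+q_2)<2\mu$.

Similarly, $1+q_1^2\le2(\beta-b)\mu$. When $1+q_1\ge\mu$, use a single positive piece of that length. Otherwise use $1+q_1^2<2\mu$ and $\beta-b\ge1$.

Letting the $q_j$ increase to their limits in these four inequalities proves $\mu\ge\Gamma(\beta)$. ∎

**Theorem 1.** Assume (A1)–(A3) and $r<r^*$. In any unit of length,

$$r^2\Gamma(\beta)\le\liminf_{\epsilon\to0}\epsilon\tau P^*(\epsilon)\le\limsup_{\epsilon\to0}\epsilon\tau P^*(\epsilon)\le r^2\Gamma(\gamma).$$

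If also $d+\delta\le h(V-v_0)$, then $\gamma=\beta$, and

$$P^*(\epsilon)=(1+o(1))\,\frac{(d-e)^2\,\Gamma(\beta)}{\tau\epsilon}\qquad(\epsilon\to0).$$

For $0<\epsilon\le ha_*$, the MPC with any horizon $P\ge P^*(\epsilon)$ is sequentially feasible from $\mathbb E_n(d)$ for every $n$.

**Proof:** Take $r=1$. Lemma 5 is the lower bound. For the upper bound, let $\mu>\Gamma(\gamma)$. The hypotheses of Lemma 4 hold for all $b'>b$ sufficiently close to $b$. For small $\epsilon$, Lemma 3 applies to the resulting targets and gives
$$\epsilon\tau P^*(\epsilon)\le\mu b'/b+C\tau\epsilon.$$
Let $\epsilon\to0$, then $b'\to b$, then $\mu\to\Gamma(\gamma)$. The quantity $\epsilon\tau P^*$ is a length and $\Gamma$ is an inverse length, so restoring the unit gives the factor $r^2$. The last statement follows from Lemma 1. ∎

We next allow finite platoons and other shapes of the terminal speed domain.

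**Theorem 2.** Assume (A1)–(A3). Let $\zeta'\subset\mathbb R^n$ be nonempty, compact, convex, and invariant under permutations and sign changes of the coordinates. Let $\epsilon\ge0$ be the largest number with $[-\epsilon,\epsilon]^n\subset\zeta'$. With $1/0=\infty$,

$$P_n^*=\begin{cases}\Theta\big(1+\min\{n,1/\epsilon\}\big)&\text{if }r<r^*,\\ \Theta(n)&\text{if }r>r^*.\end{cases}$$

The implied constants do not depend on $n$ or $\zeta'$.

**Proof:** **Upper bounds.** Fix $b'\in(b,b+\delta)$ and put
$$m=\max\Big\{m_0,\ \frac{n\beta}b,\ \frac{n\beta}{\gamma-b'}\Big\},\qquad Y_i=b'm-i(b+\delta),\qquad \hat v_i=v_0.$$
Then $X(i)\le0\le Y_i$, and (10) gives $Y_i\le\Phi(i,m)$. This is an $m$-target, so Lemma 3 yields $P_n^*=O(n)$.

If $r<r^*$, Theorem 1 applied to the inscribed box gives $P_n^*=O(1/\epsilon)$ for small $\epsilon$. Enlarging the domain cannot increase the horizon, so $P_n^*=O(1+1/\epsilon)$ for all $\epsilon$.

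**Lower bounds.** Put $T=\tau P_n^*\ge\tau$ and start all CAVs at speed zero. Each $p_i$ advances by an amount in $[0,VT]$. Consider $\ell$ consecutive vehicles whose initial gaps all equal $\beta$. The terminal sum of $p_{i-1}-p_i$ over this block differs from $\ell\beta$ by at most $2VT$. By (4) and (5), the block mean of $h(v_i-v_0)$ at the terminal step is at least $r-2VT/\ell$. For a block of gaps $\alpha$, it is at most $-r+2VT/\ell$.

Suppose that $r>r^*$. Use a single block with $\ell=n$, with gaps $\beta$ if $r^*=c-b$ and gaps $\alpha$ otherwise. Since $-b\le h(v_i-v_0)\le c-b$, we obtain $T\ge n(r-r^*)/(2V)$.

For $r<r^*$, alternate the two kinds of blocks with $\ell=\lceil4VT/r\rceil$. Each pair of blocks contains two terminal speeds that differ by at least $r/h$.

Every $z\in\zeta'$ satisfies $\sum_i|z_i|\le n\epsilon$. Indeed, changing signs and averaging over permutations puts the constant vector with entries $\sum_i|z_i|/n$ in $\zeta'$. The box spanned by its sign changes then lies in $\zeta'$.

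If $n\ge2\ell$, it follows that
$$n\epsilon\ge\Big\lfloor\frac n{2\ell}\Big\rfloor\frac rh\ge\frac{nr}{4\ell h}.$$
Thus $\ell\ge\min\{n/2,\ r/(4h\epsilon)\}$ in all cases. Since $\ell\le(1+4V\tau/r)P_n^*$ and $P_n^*\ge1$, the lower bound follows. ∎

**Remark 1.** If $b\ge5d+3\delta$, then $(y_1,y_2)=(1,-1)$ is optimal in (13) for $B=\beta$. If also $\beta\le c$, Theorem 1 reads
$$\tau P^*(\epsilon)\sim\frac{(d-e)^2}{2(d+\delta)\,\epsilon}.$$
This simple formula fails for strong stop-and-go waves. For example, let $e,\delta\to0$ and $d\uparrow b$, with $c>2b$. Then $\alpha\to0$ forces $y_1,y_2\to-1$, and $\Gamma(\beta)\to5/(2b)$. The leading constant is five times that of the simple formula.

**Remark 2.** Remark 1 of [1] writes the practical horizon as the largest single-vehicle horizon plus an unknown coordination cost $\pi$. The shortest single-vehicle horizons are bounded on our scenario, by Theorem 2 with $n=1$. Theorems 1 and 2 therefore give the worst-case growth of $\pi$ under the terminal constraint (4).

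The shape of $\zeta'$ decides this growth. For $r<r^*$ and an $\ell_q$ ball of fixed positive radius, $P_n^*=\Theta(n^{1/q})$. The horizon is linear in $n$ for an $\ell_1$ ball, of order $\sqrt n$ for a Euclidean ball, and bounded for a box. A bounded horizon does not imply a bounded time to the exact steady state. That time has worst-case order $n$, by Theorem 2 with $e=\epsilon=0$.

## 4. Conclusion

Under (A1)–(A3), this study determines how far the summed horizon of [1] can be reduced by using the terminal tolerances. For $r<r^*$ and a small speed tolerance $\epsilon$, a horizon of order $1/\epsilon$ is necessary and sufficient to serve every platoon size. Its leading constant is exact when $\beta\le c$. For $r>r^*$, linear growth in $n$ is unavoidable.

The borderline $r=r^*$ is not settled, and the constant is only bracketed when $\beta>c$. The lower-order constants are not optimized. Drag, powertrain lag, human drivers inside the platoon and a maneuvering leader are not covered.
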